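# Model-Free Thermal-Aware Job Scheduling and Control of Data Centers with Active Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Damme, De Persis and Tesi gave integral controllers that drive a homogeneous data center to its energy-optimal state, provided that the heat recirculation matrix is known and no workload bound is active. We give a controller that uses neither the thermal parameters nor the total load, and that respects the workload bounds at all times. For homogeneous and weakly heterogeneous racks it converges to the optimum at every constant load from a threshold upward. This range contains all loads at which the optimum leaves no rack idle. Convergence is exponential for a fixed cooling gain below an explicit bound. For three or more identical racks with bounded recirculation, we determine exactly the loads at which one continuous time-invariant controller can reach the optimum from every initial state and for every recirculation matrix. Our controller works at all of them. Finally, a search controller, for which no rate is claimed, reaches the optimum at every load. It does so for arbitrary racks if the model is known, and for homogeneous racks under small errors in a generic recirculation matrix.

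## I. Introduction

Cooling equipment is more efficient when it supplies warmer air, and the hottest rack limits how warm that air may be. Since exhaust air recirculates between racks, job placement and cooling have to be decided together [2].

Van Damme, De Persis and Tesi [1] posed this as a regulation problem. Their main result, Theorem 4, shows that two integral controllers reach the energy optimum without knowing the total load. It requires homogeneous racks, an exact thermal model and inactive workload bounds. They name saturated racks and errors in the recirculation matrix as open problems.

Later work treats constraints with the help of a model. Projected primal-dual dynamics are applied to data centers in [3], integer programming in [4], and predictive control in [5]. In general feedback optimization, [6] reduces optimal steady-state control to stabilization through an optimality model, [7] proves exponential tracking for strongly convex costs, and [8] enforces state constraints with barrier functions. These designs use at least the steady-state gain of the plant, which here amounts to the recirculation matrix. Closest in spirit is [9], where sign structure lets anti-windup PI controllers reach optimal equilibria without a model of the interconnection. There the agents are coupled through their inputs. Here they are coupled through their states, and the workload must be conserved.

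To our knowledge, it has not been determined when the optimum of [1] can be reached without the recirculation matrix. We make three contributions.

First, we design a controller that measures only the temperatures and which racks are idle or full. For homogeneous or weakly heterogeneous racks (Assumption 2) it reaches the optimum at all loads from a threshold upward, with any number of saturated racks (Theorems 1 and 2). This includes every case of [1, Theorem 4]. For a small enough fixed cooling gain we also obtain an exponential rate that is uniform in the load, and a tracking bound.

Second, we show that a load threshold is unavoidable. For $n\ge3$ identical racks with bounded recirculation we compute it in closed form. Above it our controller succeeds, and at positive loads below it no controller in the sense of Problem 1 does (Theorem 3).

Third, we cover all loads when model information is available. An exact model suffices for arbitrary racks, and an approximate one generically suffices for homogeneous racks (Theorem 4).

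Sections II and III give the model and the problem. Section IV describes the optimum, Section V the controller, and Section VI the role of model knowledge. Section VII works out an example.

**Notation:** There are $n\ge2$ racks. We write $\mathbf 1$ for the vector of ones, $\mathbf 1_j$ for the $j$-th unit vector, $|x|$ for the Euclidean norm and $\max x$ for the largest entry of $x$. The relations $\preceq$ and $\prec$ are entrywise. A possibly nonsymmetric matrix $X$ is positive definite if $y^\top Xy>0$ for $y\ne0$. The letter $c$ denotes positive constants that may change from line to line.

## II. System model

We use the model of [1], writing $T$ for the vector of outlet temperatures and $s$ for the supply temperature.

### A. Workload and power consumption of racks

The workload vector $D$ lies in
$$\Delta=\{D\in\mathcal B:\mathbf 1^\top D=D^*\},\qquad \mathcal B=\{D:0\preceq D\preceq D_{\max}\},$$
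where $D^*\in[0,\mathbf 1^\top D_{\max}]$ is the load. Rack $i$ is *idle* if $D_i=0$, *loaded* if $D_i>0$, and *full* if $D_i=D^i_{\max}$. The racks consume $P(D)=V+WD$, where $V=(v_i)$ and $W=\operatorname{diag}(w_i)$. They are *homogeneous* if $W=wI$.

### B. Thermodynamical model

Let $\Gamma=[\gamma_{ij}]$ be the recirculation matrix, $F=\operatorname{diag}(f_i)$ the air flows, $M=\operatorname{diag}(c_pm_i)$ the heat capacities and $\rho$ the air density. Then
$$M\dot T=-K(T-\mathbf 1s)+P(D),\qquad K=\rho c_p(I-\Gamma^\top)F. \tag{1}$$
Put $e=T-T_{\rm safe}$. Rack $i$ is *hot* if $e_i=0$. The following physical conditions are in force throughout.

**Assumption 1.** The numbers $\rho,c_p,m_i,f_i,v_i,w_i,D^i_{\max}$ are positive. The matrix $\Gamma$ is *admissible*: $\gamma_{ij}>0$, $\sum_j\gamma_{ij}<1$ and $\sum_j\gamma_{ji}f_j<f_i$.

Thus $K$ has negative off-diagonal entries, $K\mathbf 1\succ0$ and $K^\top\mathbf 1\succ0$. For any $X$ with nonpositive off-diagonal entries, $2y_iy_j\le y_i^2+y_j^2$ gives
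$$y^\top Xy\ge\tfrac12\sum_i\big((X+X^\top)\mathbf 1\big)_i\,y_i^2. \tag{2}$$
In particular $K$ is positive definite.

### C. Power consumption of the cooling unit

By [1, Lemma 1], the total power at steady state is
$$\Phi(s)\,\mathbf 1^\top P(D),\qquad \Phi(s)=1+1/\mathrm{COP}(s). \tag{3}$$
As in [1], no bound is imposed on $s$. The coefficient of performance COP is taken to be positive, continuous and strictly increasing, and is extended in this way beyond its operating range.

## III. Problem formulation

### A. Optimization problem

A *steady state* is a point $z=(T,s,D)$ with $D\in\Delta$ at which the right side of (1) vanishes, that is,
$$e=x(D)+\mathbf 1s,\qquad x(D):=K^{-1}P(D)-T_{\rm safe}. \tag{4}$$
It is *feasible* if $e\preceq0$, and *optimal* if it minimizes (3) among feasible steady states. Since $\Phi$ is strictly decreasing, an optimum has $\max e=0$, so $s=-\max x(D)$. Substituting this in (3) gives a continuous function on $\Delta$, so an optimum exists.

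### B. Control problem

Let $\mathcal T(D)$ be the cone of vectors $\eta$ with $\mathbf 1^\top\eta=0$, $\eta_i\ge0$ at idle racks and $\eta_i\le0$ at full racks. Let $\Pi_D$ be the Euclidean projection onto it. Splitting $p$ into its tangent and normal parts gives, for $D,D'\in\Delta$,
$$(D-D')^\top\Pi_D(p)\le(D-D')^\top p,\qquad |\Pi_D(p)|^2=p^\top\Pi_D(p). \tag{5}$$
The cone is generated by transfers between two racks. Hence
$$\begin{aligned}\Pi_D(p)=0&\iff p^\top(D'-D)\le0\ \text{ for all }D'\in\Delta\\&\iff p_j\le p_l\ \text{ whenever $l$ is loaded and $j$ is not full.}\end{aligned} \tag{6}$$
The last condition is closed in $(D,p)\in\mathcal B\times\mathbb R^n$.

A *controller* is a system
$$\dot s=\phi_s(z,\xi),\qquad \dot D=\Pi_D(\phi_D(z,\xi)),\qquad \dot\xi=\phi_\xi(z,\xi), \tag{7}$$
with continuous maps $\phi_s,\phi_D,\phi_\xi$ and a state $\xi$ in a Euclidean space. Solutions are locally absolutely continuous and keep $D(t)\in\Delta$. They exist locally, continue as long as they are bounded, and are unique if the maps are locally Lipschitz [10, Ch. 5], [11].

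An *instance* is a data center together with a constant load.

**Problem 1.** Given a family $\mathcal F$ of instances with common $n$, $D_{\max}$ and $T_{\rm safe}$, find one controller such that, for every instance, every closed-loop solution with $D(0)\in\Delta$ is bounded and $z(t)$ converges to an optimal steady state.

This is Problem 1 of [1], posed for a family and with the workload bounds enforced at all times. As there, the temperature bound is required only in the limit.

## IV. Characterization of the optimal solution

A steady state with $\max e=0$ is called

- *balanced* if $\Pi_D(-e)=0$, so that no work can be moved to a rack with a larger temperature margin;
- *tight* if every rack that is not full is hot.

By (6), tight states are balanced. Balance is the analogue of a Wardrop equilibrium in traffic networks [11]. Define
$$\hat K=W^{-1}K,\quad \hat M=W^{-1}M,\quad b=K^\top\mathbf 1,\quad C_1=\frac{\hat K^\top\mathbf 1}{\mathbf 1^\top\hat K\mathbf 1}. \tag{8}$$
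The vector $C_1$ is the one in [1], and $C_1^\top\mathbf 1=1$.

**Assumption 2 (weak heterogeneity).** We have $C_1\succ0$. With $H=\max_j(b_j/C_1^j)-\mathbf 1^\top b\ge0$, the function
$$\log\Phi(s)+Hs/(\mathbf 1^\top V)$$
is strictly decreasing on the interval $\{-\max x(D):D\in\mathcal B\}$.

Homogeneous racks always satisfy Assumption 2, because then $C_1=b/\mathbf 1^\top b$ and $H=0$.

**Theorem 1.** *Let $C_1\succ0$.*

*(i) Each load has exactly one balanced state $z^b$, which is a Lipschitz function of the load.*

*(ii) There is a load $D^\circ$ such that $z^b$ is tight if and only if $D^*\ge D^\circ$.*

*If Assumption 2 holds, then also:*

*(iii) For $D^*\ge D^\circ$, the state $z^b$ is the unique optimum.*

*(iv) If some optimum has no idle rack, then $D^*\ge D^\circ$.*

By (iv), both cases characterized in [1, Theorems 2 and 3] lie in the range $D^*\ge D^\circ$. The proof uses a maximum principle.

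**Lemma 1.** *Let $C_1\succ0$, $D'\ne D$ and $\mathbf 1^\top D'\ge\mathbf 1^\top D$. If $\delta=x(D')-x(D)$ has its maximum at $j$, then $\delta_j>0$ and $D'_j>D_j$.*

*Proof.* Since $\hat K\delta=D'-D$, we have $\delta\ne0$ and $C_1^\top\delta\ge0$. Hence $\delta_j>0$. The signs of $\hat K$ then give $(\hat K\delta)_j\ge(\hat K\mathbf 1)_j\delta_j>0$. ∎

*Proof of Theorem 1.* (i) By (4) and (6), balance means that $s=-\max x(D)$ and
$$x(D)^\top(D'-D)\ge0\quad\text{for all }D'\in\Delta.$$
By (2), $\hat K$ is positive definite, and so is the linear part $\hat K^{-1}$ of $x(\cdot)$. A continuous, strongly monotone variational inequality on a compact convex set has exactly one solution [11]. By the last condition in (6), the graph of $D^*\mapsto D^b$ is a finite union of compact polyhedra. This map is therefore continuous and piecewise affine, and $z^b$ is Lipschitz.

(ii) The loads at which $z^b$ is tight form a closed set containing $\mathbf 1^\top D_{\max}$. Let $z$ be tight, and let $z'$ be balanced at a larger load. The index $j$ of Lemma 1 also maximizes $e'-e$. Rack $j$ is not full at $z$, so $e_j=0$, and
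$$e'_i\le e_i+e'_j\le e'_j\quad\text{for all }i.$$
Thus rack $j$ is hot at $z'$. It is also loaded at $z'$, so by (6) every rack that is not full at $z'$ is hot.

(iii) Consider two steady states with $\max e=\max e'=0$. Assumption 2, together with $\log(1+t)\le t$ and $\mathbf 1^\top P(D')\ge\mathbf 1^\top V$, shows that $z$ is strictly cheaper than $z'$ whenever
$$s>s'\quad\text{and}\quad\mathbf 1^\top\big(P(D)-P(D')\big)\le H(s-s'). \tag{9}$$
Let $z$ be tight and $z'\ne z$, so that $D'\ne D$. Take $\delta$ and $j$ from Lemma 1. Again $e_j=0$, so
$$0<\delta_j=e'_j+s-s'\le s-s'.$$
Hence $q=(s-s')\mathbf 1-\delta\succeq0$. The loads are equal, so $C_1^\top q=s-s'$. Therefore
$$\mathbf 1^\top\big(P(D)-P(D')\big)=-b^\top\delta=b^\top q-(s-s')\mathbf 1^\top b\le H(s-s'),$$
and (9) applies.

(iv) Let $z$ be optimal with $D\succ0$, and suppose that some rack $j$ is neither full nor hot. Put $\delta=\mathbf 1_j/C_1^j-\mathbf 1$ and $\eta=\hat K\delta$. Then $\mathbf 1^\top\eta=0$ and $\eta_i<0$ for $i\ne j$, so $D+\epsilon\eta\in\Delta$ for small $\epsilon>0$.

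Combine this workload with the supply temperature $s+\epsilon$. Only the $j$-th entry of $e$ changes, so $\max e=0$ persists for small $\epsilon$. The rack power changes by $\epsilon b^\top\delta\le\epsilon H$. By (9) the new state is cheaper, a contradiction. So $z$ is tight and equals $z^b$. ∎

**Remark 1.** Below $D^\circ$ the loss can be read from the temperatures. For a feasible $z'$ with $D'\ne D^b$, Lemma 1 gives $s'-s^b<-e^b_j$ for some rack $j$ that is not full at $z^b$.

## V. Temperature based job scheduling control

### A. Controller design

With $\theta=\max e$ and parameters $k>0$, $\mu\ge0$, we propose
$$\dot D=\Pi_D(-ke),\qquad \dot s=-\kappa\theta,\qquad \dot\kappa=-\mu\kappa^2\theta^2,\qquad \kappa(0)>0. \tag{10}$$
Rack $i$ changes its work at the rate $k(\vartheta-e_i)$, except that idle racks give up no work and full racks accept none. The common level $\vartheta$ makes the rates sum to zero. None of $\Gamma,F,M,V,W,D^*$ or COP is used.

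For $\mu=0$ the gain $\kappa$ is a fixed parameter. For $\mu>0$ it tunes itself, an idea from adaptive low-gain integral control [12], and (10) has the form (7) with $\xi=\log\kappa$.

For $C_1\succ0$, put $a=\frac12(\hat K+\hat K^\top)\mathbf 1\succ0$ and
$$c_1=\Big(\sum_i\hat M_{ii}^2/a_i\Big)^{1/2},\qquad c_2=(\min_ia_i)^{-1/2},\qquad\kappa^*=\frac1{c_1c_2}. \tag{11}$$

**Theorem 2.** *Let $C_1\succ0$. Suppose that $\mu>0$, or that $\mu=0$ and $\kappa<\kappa^*$. For every constant load and every initial state with $D(0)\in\Delta$, the closed loop (1), (10) has the following properties.*

*(i) The solution exists for all $t\ge0$, with $D(t)\in\Delta$. The gain $\kappa$ has a positive limit, and $z(t)\to z^b$.*

*(ii) Let $\mu=0$. There is a norm in which $\|z(t)-z^b\|$ is nonincreasing, and for every $h>0$ there is $\nu<1$ with*
$$\|z(t+h)-z^b\|\le\nu\|z(t)-z^b\|\qquad(t\ge0).$$
*The norm and $\nu$ depend only on $\hat K,\hat M,k,\kappa,h$.*

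*(iii) If Assumption 2 holds and $D^*\ge D^\circ$, the limit is the unique optimum. Hence any single choice of $k,\mu>0$ solves Problem 1 for all such instances.*

The usual quadratic storage function, as in [1], gives no quadratic dissipation in the workload error. Adding a cross term is not enough, because near a saturated equilibrium $|\dot D|$ is not bounded by a multiple of the error. The linear term $g$ in the next lemma compensates for this.

**Lemma 2.** *Let $\hat M$ be any positive diagonal matrix, $\hat K$ any positive definite matrix and $p$ a constant vector. Consider, on $\mathbb R^n\times\Delta$,*
$$\hat M\dot x=-\hat Kx+D+p+d_1,\qquad\dot D=\Pi_D(-kx+d_2). \tag{12}$$
*For $d=(d_1,d_2)=0$ there is a unique equilibrium $(\bar x,\bar D)$. Let tildes denote deviations from it, and set*
$$g=\bar x^\top\tilde D,\qquad S=\tfrac12\tilde x^\top\hat M\tilde x+\tfrac1{2k}|\tilde D|^2,\qquad R=g-\tilde D^\top\hat M\tilde x.$$
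*Then $g\ge0$, and for every continuous $d$, almost everywhere,*
$$\dot S\le-\tilde x^\top\hat K\tilde x-g+\tilde x^\top d_1+\tilde D^\top d_2/k, \tag{13}$$
$$\dot R\le-\tfrac12|\tilde D|^2+c(|\tilde x|^2+|d|^2). \tag{14}$$
*Moreover, some linear combination $E$ of $S$ and $R$ satisfies*
$$E\ge|\tilde x|^2+|\tilde D|^2,\qquad\dot E\le-\lambda E+c|d|^2. \tag{15}$$
*The constants $c,\lambda>0$ depend only on $\hat K,\hat M,k$.*

The proof is in Appendix A.

*Proof of Theorem 2.* The gain is nonincreasing, so $\dot z$ grows at most linearly in $z$. Together with $\frac d{dt}\log\kappa=-\mu\kappa\theta^2$, this gives global existence and $\kappa>0$.

Put $x=e-\mathbf 1s$. The projection ignores multiples of $\mathbf 1$, so $(x,D)$ obeys (12) with
$$p=W^{-1}(V-KT_{\rm safe}),\qquad d_1=\kappa\theta\hat M\mathbf 1,\qquad d_2=0.$$
The equilibrium is $(x(D^b),D^b)$. Let $\tilde s=s-s^b$ and $Q=\sum_ia_i\tilde x_i^2$. We have $\theta=s+\max x$ and $s^b=-\max\bar x$. With (2) and the Cauchy–Schwarz inequality this gives
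$$\tilde x^\top\hat K\tilde x\ge Q,\qquad|\mathbf 1^\top\hat M\tilde x|\le c_1\sqrt Q,\qquad|\theta-\tilde s|\le c_2\sqrt Q.$$

Set $\beta=c_1/c_2$ and $U=S+\frac\beta2\tilde s^2$. This is a positive definite quadratic form in $z-z^b$, with coefficients independent of $\kappa$ and of the load. We take $\|z-z^b\|=\sqrt U$. By (13),
$$\begin{aligned}\dot U&\le-Q-g-\beta\kappa\theta^2+2\kappa c_1|\theta|\sqrt Q\\&\le-\big(1-\sqrt{\kappa/\kappa^*}\big)(Q+\beta\kappa\theta^2)-g.\end{aligned} \tag{16}$$

*Case 1: $\kappa(t_0)<\kappa^*$ for some $t_0$.* Then (16) gives $\int\kappa\theta^2<\infty$, so $\kappa$ has a limit $\kappa_\infty>0$. In this case the constants may depend on $\hat K,\hat M,k,h,\kappa(t_0)$ and $\kappa_\infty$.

Fix $t\ge t_0$, and put $U_0=U(t)$ and $U_1=U(t+h)$. The following integrals are over $[t,t+h]$. From (16) and $\tilde s^2\le2\theta^2+2c_2^2Q$,
$$\int\big(|\tilde x|^2+\tilde s^2+\theta^2+g\big)\le c(U_0-U_1). \tag{17}$$
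Multiply (14) by $\omega(\tau)=(\tau-t)(t+h-\tau)$ and integrate by parts. Since $|R|\le g+c\sqrt{U_0}\,|\tilde x|$, we obtain from (17) and Cauchy–Schwarz that
$$\tfrac12\int\omega|\tilde D|^2\le\int\dot\omega R+c\int(|\tilde x|^2+\theta^2)\le c\sqrt{U_0(U_0-U_1)}.$$
As $U$ is nonincreasing, this and (17) yield
$$U_1\int\omega\le\int\omega U\le c\sqrt{U_0(U_0-U_1)}.$$
If $U_0>0$, the ratio $r=U_1/U_0$ therefore satisfies $r\le c\sqrt{1-r}$, which forces $r\le\nu^2$ for a constant $\nu<1$. If $U_0=0$, then $U_1=0$. This proves (i) in Case 1. Taking $t_0=0$ proves (ii).

*Case 2: $\kappa\ge\kappa^*$ at all times.* Then $\mu>0$ and
$$\mu\kappa^*\int_0^\infty\theta^2\le\log\frac{\kappa(0)}{\kappa^*}.$$
So $d_1$ is square integrable, and (15) gives $\tilde x\to0$ and $\tilde D\to0$. Finally, $\dot{\tilde s}=-\kappa\tilde s-\kappa(\theta-\tilde s)$, where $\theta-\tilde s\to0$ and $\kappa^*\le\kappa\le\kappa(0)$. Hence $\tilde s\to0$.

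Part (iii) follows from Theorem 1. ∎

**Remark 2.** For arbitrary racks, (10) succeeds whenever the setpoint $T=T_{\rm safe}$ of [1] is optimal with inactive workload bounds. That point is balanced, so it suffices to check that $C_1\succ0$. Changing $T$ by $-\epsilon\mathbf 1_j$ and $s$ by $-\epsilon C_1^j$ gives a feasible steady state with the same load. It changes the rack power by $\epsilon(C_1^j\mathbf 1^\top b-b_j)$. If $C_1^j\le0$, this would lower (3).

### B. Varying workload

**Corollary 1.** *Let $C_1\succ0$, $\mu=0$ and $\kappa<\kappa^*$. Suppose that work is added or removed at instants at least $h$ apart, through jumps of $D$ within $\mathcal B$ of norm at most $\varepsilon$. Then*
$$\limsup_{t\to\infty}\|z(t)-z^b(D^*(t))\|\le\frac{c\,\varepsilon}{1-\nu},$$
*with $c$ independent of the workload trace.*

*Proof.* By Theorem 1(i), a jump increases the error by at most $c\varepsilon$. By Theorem 2(ii), the error is nonincreasing between jumps and shrinks by the factor $\nu$ before the next one. Summing the geometric series gives the bound. ∎

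## VI. Required knowledge of the model

### A. A sharp load threshold

**Theorem 3.** *Let $n\ge3$ racks have the same $f$, $v$, $w$, capacity $\bar d$ and safe temperature. Fix $\bar\gamma\in(0,1)$ and a load $D^*>0$. Let $\mathcal F$ consist of all admissible $\Gamma$ with $\sum_j\gamma_{ji}\le\bar\gamma$ for every $i$, all other data being fixed. Then Problem 1 is solvable for $\mathcal F$ if and only if*
$$D^*\ge D^\sharp:=(n-1)\min\Big\{\bar d,\ \frac vw\,\frac{\bar\gamma}{1-\bar\gamma}\Big\}. \tag{18}$$
*In that case (10) solves it for any $k,\mu>0$.*

Thus, for this family, extra states, measurement of $D$ and knowledge of every parameter except $\Gamma$ gain no load over (10). We need two lemmas.

**Lemma 3.** *Problem 1 is solvable for a family $\mathcal F$ if and only if there is a countable union $\mathcal O$ of compact sets such that each instance has a steady state in $\mathcal O$, and all of its steady states in $\mathcal O$ are optimal.*

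The set $\mathcal O$ plays the role of an optimality model [6]. The proof is in Appendix B.

**Lemma 4.** *Let $z$ be a feasible steady state of a homogeneous data center, and put $y=T-\mathbf 1s$. Suppose that rack $j$ is neither full nor hot, and that some other rack is loaded. Then arbitrarily close to*
$$\Gamma(z)=\operatorname{diag}\Big(1-\frac{P_i}{\rho c_pf_iy_i}\Big)$$
*there is an admissible $\Gamma'$ for which $z$ is a steady state but is not optimal.*

*Proof.* At a smallest entry of $y$ we have $0<P_i=(Ky)_i\le(K\mathbf 1)_iy_i$, so $y\succ0$. It follows that $0<P_i<\rho c_pf_iy_i$ for all $i$, so the diagonal entries of $\Gamma(z)$ lie in $(0,1)$.

Let $K'$ have off-diagonal entries $-\epsilon^2$ in column $j$ and $-\epsilon$ in the other columns. Choose its diagonal so that $K'y=P$. As $\epsilon\downarrow0$, we have $K'\to\operatorname{diag}(P_i/y_i)$. The corresponding $\Gamma'$ is therefore admissible for small $\epsilon$, tends to $\Gamma(z)$, and has $z$ as a steady state.

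Let $\eta\in\mathcal T(D)$ take one unit from every loaded rack other than $j$ and give the total to $j$. Put $\delta=K'^{-1}\eta$, so that $\delta_i\to y_i\eta_i/P_i$. This limit is negative for loaded $i\ne j$. For idle $i\ne j$,
$$K'_{ii}\delta_i=\epsilon\Big(\sum_{l\ne i,j}\delta_l+\epsilon\delta_j\Big),$$
and the bracket has a negative limit. Hence, for small $\epsilon$, $\delta_i<0$ for all $i\ne j$. Since $e_j<0$, a small step along $\eta$ makes $e\prec0$ without changing the total rack power. Raising $s$ then lowers (3). ∎

*Proof of Theorem 3.* For sufficiency, suppose that the balanced state of some instance is not tight. Then some rack is neither full nor hot, so by (6) every hot rack $l$ is idle. Hence $D^*<(n-1)\bar d$. With $y=T-\mathbf 1s\succ0$ we have $y_l=\max y$, and so, for every $i$,
$$v=P_l\ge\rho c_pf(1-\bar\gamma)y_l,\qquad v+wD_i<\rho c_pfy_i\le\frac v{1-\bar\gamma}.$$
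Summing over $i\ne l$ shows that $D^*<D^\sharp$. Under (18), Theorem 2(iii) therefore applies to every instance.

For necessity, let $0<D^*<D^\sharp$ and suppose that $\mathcal O$ is as in Lemma 3. Choose $\gamma\in(0,\bar\gamma)$ such that
$$D^*<(n-1)\min\{\bar d,d_\gamma\},\qquad d_\gamma=\frac{v\gamma}{w(1-\gamma)}.$$
Put $\Gamma_0=\operatorname{diag}(0,\dots,0,\gamma)$. For small $\epsilon>0$, the matrix $\Gamma_0+\epsilon\mathbf 1\mathbf 1^\top$ belongs to $\mathcal F$ and has an optimum $z_\epsilon\in\mathcal O$. These optima are bounded by (4). Along a sequence $\epsilon\downarrow0$ they converge to a point with $e\preceq0$ and
$$\rho c_pfy_i=v+wD_i\quad(i<n),\qquad\rho c_pfy_n=\frac{v+wD_n}{1-\gamma}\ge v+wd_\gamma.$$

At this limit, let $j$ be a least loaded rack among the first $n-1$. Then $D_j\le D^*/(n-1)<\min\{\bar d,d_\gamma\}$, so rack $j$ is not full and $e_j<e_n\le0$. Since $n\ge3$, also $D_j<D^*$, so another rack is loaded.

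These strict inequalities hold for $z_\epsilon$ far along the sequence, and $\Gamma(z_\epsilon)\to\Gamma_0$. Lemma 4 then gives a member of $\mathcal F$ for which $z_\epsilon\in\mathcal O$ is a nonoptimal steady state. This is a contradiction. ∎

**Remark 3.** The impossibility concerns Problem 1, which asks for boundedness and exact convergence from every initial state. It does not exclude a separately initialized identification experiment or persistent probing.

### B. Arbitrary loads and racks

**Theorem 4.** *(i) For any one data center satisfying Assumption 1, with arbitrary $W$, Problem 1 is solvable for the family of all its loads. The maps in (7) can be chosen independent of $D$.*

*(ii) Fix homogeneous racks and all data except $\Gamma$ and the load. Almost every admissible $\Gamma$ has a neighborhood $\mathcal U$ such that Problem 1 is solvable for all matrices in $\mathcal U$ and all loads together. This controller measures $D$.*

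*Proof.* Let $\mathcal U$ be a compact set of admissible matrices, a single point in case (i). Let $\mathcal O$ be the set of all optima, over $\mathcal U$ and over all loads. The reduced cost is continuous in $(\Gamma,D)$, and $\Delta$ depends continuously on $D^*$. So limits of optima are optima, and $\mathcal O$ is compact.

(i) A point of $\mathcal O$ determines its load, so Lemma 3 applies. Appendix C removes the dependence on $D$.

(ii) Here an optimum minimizes the convex function $\max x(D)$. A steady state with $\max e=0$ is therefore optimal exactly when no $\eta\in\mathcal T(D)$ has $(K^{-1}\eta)_i<0$ at all hot racks.

Let $\Theta$ be the $(2n+1)\times n$ matrix that stacks $I$, $\mathbf 1^\top$ and $K^{-1}$. For given $z$, the criterion depends only on the set of sign vectors of $\Theta\eta$, $\eta\in\mathbb R^n$. For a matrix of rank $n$, this set is determined by the signs of the $n\times n$ minors [13, Ch. 3].

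Each minor is a nonzero polynomial in the entries of $K^{-1}$, because any $n$ of the first $n+1$ rows are independent. The map $\Gamma\mapsto K^{-1}$ is a diffeomorphism onto an open set, so for almost every $\Gamma$ no minor vanishes. Choose a compact neighborhood $\mathcal U$ on which the signs are constant. A point of $\mathcal O$ is then optimal for every instance of which it is a steady state, and Lemma 3 applies. ∎

## VII. Case study

We evaluate the formulas for the racks of [1]: $n=30$, $\bar d=20$, $v=1728$ W and $w=145.5$ W per CPU, with equal air flows and safe temperatures. No simulation is involved.

### A. Load threshold

Formula (18) gives $D^\sharp\approx\min\{580,\ 344.4\,\bar\gamma/(1-\bar\gamma)\}$. If at most a third of the air at each inlet is recirculated, then $D^\sharp\approx172.2$, below 29% of capacity. The trace in [1] stays at or above 30%. Under this bound, (10) reaches the optimum at each load of that trace, whatever the recirculation pattern.

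### B. A saturated rack

Take $\gamma_{j1}=1/600$ and $\gamma_{ji}=1/90$ for all $j$ and all $i\ge2$, with the daytime load $D^*=360$. At $T=T_{\rm safe}$, the power $P_i$ is proportional to $1-\sum_j\gamma_{ji}$. Hence
$$P_1=104220\cdot\frac{0.95}{0.95+58/3}\approx4881\text{ W}.$$
The controller of [1] thus assigns about 21.7 CPUs of work to a rack that has 20.

Our controller converges to the tight state. By uniqueness, racks $2,\dots,30$ carry equal work there. They cannot all be full, so they are hot. Rack 1 cannot be hot as well, so it is full. The limit is the optimum $D_1=20$, $D_2=\dots=D_{30}=340/29$.

## VIII. Conclusions and future work

For homogeneous or weakly heterogeneous racks, temperature feedback reaches the energy optimum without a thermal model whenever that optimum leaves no rack idle. Full racks are no obstacle. The obstacle is an idle rack that is the hottest in the room, since the best placement then depends on which racks heat it. For identical racks, (18) gives the exact load at which this obstacle disappears.

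The controllers of Theorem 4 establish solvability only, and we claim neither a rate nor Lyapunov stability for them. Fast controllers for those cases, limits on the supply temperature, and transport delays remain to be studied.

## IX. Appendix

### A. Proof of Lemma 2

An equilibrium satisfies $\bar x=\hat K^{-1}(\bar D+p)$ and $\bar x^\top(D'-\bar D)\ge0$ for all $D'\in\Delta$. As in Theorem 1(i), there is exactly one, and $g\ge0$.

We have $\hat M\dot{\tilde x}=-\hat K\tilde x+\tilde D+d_1$. The first part of (5) gives
$$\tilde D^\top\dot D/k\le-g-\tilde D^\top\tilde x+\tilde D^\top d_2/k,$$
and (13) follows. The second part of (5) gives
$$|\dot D|^2=-k\dot g+(d_2-k\tilde x)^\top\dot D.$$
Consequently
$$\begin{aligned}\dot R&=-\tfrac1k|\dot D|^2+\dot D^\top\big(d_2/k-(I+\hat M)\tilde x\big)-|\tilde D|^2+\tilde D^\top(\hat K\tilde x-d_1)\\&\le\tfrac k4\big|d_2/k-(I+\hat M)\tilde x\big|^2-\tfrac12|\tilde D|^2+\tfrac12|\hat K\tilde x-d_1|^2,\end{aligned}$$
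which proves (14).

For small $\epsilon>0$, the function $S+\epsilon R$ lies between two positive multiples of $Y=|\tilde x|^2+|\tilde D|^2+g$. By (13), (14) and Young's inequality, its derivative is at most $-Y/c+c|d|^2$. Rescaling gives (15). ∎

### B. Proof of Lemma 3

*Necessity.* Let (7) solve Problem 1. Let $\mathcal O_m$ consist of the points $z$ with $|z|\le m$ and $D\in\mathcal B$ for which some curve $\xi(t)$, $t\ge0$, satisfies
$$|\xi|\le m,\qquad\dot\xi=\phi_\xi(z,\xi),\qquad\phi_s(z,\xi)=0,\qquad\Pi_D(\phi_D(z,\xi))=0.$$
These sets are compact, by the Arzelà–Ascoli theorem and the closedness of (6). Put $\mathcal O=\bigcup_m\mathcal O_m$. If a steady state of an instance lies in $\mathcal O$, some closed-loop solution keeps $z$ there forever, so it is optimal.

Next take any solution for a given instance. It is bounded, and $z(t)$ tends to a steady state $\bar z$. For some $t_i\to\infty$, the shifts $\xi(t_i+\cdot)$ converge locally uniformly to a bounded solution $\bar\xi$ of $\dot\xi=\phi_\xi(\bar z,\xi)$. For $D'\in\Delta$, integrate
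$$\dot s=\phi_s,\qquad\tfrac d{dt}\tfrac12|D-D'|^2\le(D-D')^\top\phi_D$$
over $[t_i+\tau_1,t_i+\tau_2]$ and let $i\to\infty$. The left sides tend to zero. Since $\tau_1<\tau_2$ are arbitrary, $\phi_s(\bar z,\bar\xi)=0$ and $(\bar D-D')^\top\phi_D(\bar z,\bar\xi)\ge0$ at all times. By (6), $\bar z\in\mathcal O$.

*Sufficiency.* We search through all setpoints and slow down near $\mathcal O$. Dense search goes back to Mårtensson [14], and the trapping of a search by a contracting subsystem is studied in [15].

For an input $u=(\sigma,r)\in\mathbb R^{1+n}$, let
$$\dot s=\sigma-s,\qquad\dot D=\Pi_D(r-D). \tag{19}$$
For each instance this loop has the following property.

**(P)** To every constant $\bar u$ belong a steady state $\bar z$, constants $\lambda,c_0>0$ and a function $E\ge|z-\bar z|^2$ with $\dot E\le-\lambda E+c_0|u-\bar u|^2$. Every steady state belongs to some $\bar u$.

Indeed, take $\bar s=\bar\sigma$, let $\bar D$ be the point of $\Delta$ nearest to $\bar r$, and let $\bar T$ be given by (4). By (5), $\tilde D^\top\dot D\le-|\tilde D|^2+\tilde D^\top(r-\bar r)$. As $K$ is positive definite, a multiple of $\epsilon\tilde T^\top M\tilde T+\tilde s^2+|\tilde D|^2$ with small $\epsilon$ serves as $E$. A given steady state belongs to $\bar u=(\bar s,\bar D)$.

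Let $\alpha=1/(n+1)$. There is an $\alpha$-Hölder map from an interval onto a cube in $\mathbb R^{n+1}$ [16]. Concatenate closed curves that start at the origin and fill $[-m,m]^{n+1}$, $m=1,2,\dots$. Run each over an interval of length at least 1, long enough that its Hölder constant is at most $1/2$. With $u(\xi)=0$ for $\xi\le0$, the resulting curve takes every value at arbitrarily large $\xi$, and
$$|u(\xi)-u(\xi')|\le|\xi-\xi'|^\alpha\quad\text{if }|\xi-\xi'|\le1.$$
In particular $|u(\xi)-u(\xi')|\le1+|\xi-\xi'|$ always.

Write $\mathcal O$ as an increasing union of nonempty compact sets $\mathcal O_m$. Put $\chi(m,z)=\operatorname{dist}(z,\mathcal O_m)$. Extend $\chi$ linearly in its first argument between integers, and constantly below 1. The controller is (19) with $u=u(\xi)$ and
$$\dot\xi=\frac{\min\{1,\chi(\xi,z)^{n+1}\}}{1+|\xi|}. \tag{20}$$
Since $0\le\dot\xi\le1$, property (P) shows that solutions exist for all $t\ge0$.

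We claim that $\xi$ is bounded. Suppose not. Take a steady state $\bar z\in\mathcal O_m$ of the instance, with $\bar u$ and $E$ from (P). Put
$$N=E(0)+c_0\int_0^\infty\exp(-\lambda\tau)(2+\tau)^2\,d\tau\ \ge\ 4c_0/\lambda.$$
Choose $\xi^*>1+\max\{m,\xi(0)\}$ with $u(\xi^*)=\bar u$ and $2\alpha N^{1/(2\alpha)}/\xi^*<\lambda/2$. Let $t_1<t_2$ be the first times at which $\xi$ equals $\xi^*-1$ and $\xi^*$. For $t\le t_1$ we have $|u-\bar u|\le2+t_1-t$, so (P) gives $E(t_1)<N$.

On $[t_1,t_2)$, put $\ell=\xi^*-\xi\in(0,1]$ and $\psi=E/\ell^{2\alpha}$. There $\chi^2\le E$ and $|u-\bar u|\le\ell^\alpha$. Hence
$$\dot\xi\le\psi^{1/(2\alpha)}\ell/\xi^*,\qquad\dot\psi\le-\lambda\psi+c_0+2\alpha\psi^{1+1/(2\alpha)}/\xi^*.$$
The last expression is negative near $\psi=N$, so $\psi\le N$ throughout. Then $\dot\ell\ge-N^{1/(2\alpha)}\ell/\xi^*$, which contradicts $\ell(t_2)=0$.

So $\xi$ converges to some $\xi_\infty$, and by (P), $z$ converges to a steady state $z_\infty$. The right side of (20) converges too, and its limit must be zero. Thus $\chi(\xi_\infty,z_\infty)=0$, so $z_\infty\in\mathcal O$, and $z_\infty$ is optimal. ∎

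### C. Completion of the proof of Theorem 4(i)

Replace the workload law in (19) by $\dot D=\Pi_D(-W(T-r))$. For a constant $\bar u=(\bar\sigma,\bar r)$, the variable $x=W(T-\bar r)$ obeys (12) with $k=1$, with the matrices $W^{-1}MW^{-1}$ and $W^{-1}KW^{-1}$, and with
$$d_1=W^{-1}K\mathbf 1(s-\bar\sigma),\qquad d_2=W(r-\bar r).$$
The matrix $W^{-1}KW^{-1}$ is positive definite for every $W$. Adding a large multiple of $(s-\bar\sigma)^2$ to the function in (15), and rescaling, gives (P). A given steady state belongs to $\bar u=(\bar s,\bar T)$.

In (20), let $\chi$ be the distance from $(T,s)$ to the projection of $\mathcal O$ onto these coordinates. The bound $\chi^2\le E$ still holds. By the argument of Appendix B, $z$ converges to a steady state with the same $(T,s)$ as a point of $\mathcal O$. By (4) the two points have the same $D$, so the limit is optimal. ∎

## References

[1] T. Van Damme, C. De Persis and P. Tesi, "Optimized thermal-aware job scheduling and control of data centers," arXiv:1611.00522, 2016; *IEEE Trans. Control Syst. Technol.*, vol. 27, 2019. Statement numbers refer to the arXiv version.

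[2] J. Moore, J. Chase, P. Ranganathan and R. Sharma, "Making scheduling 'cool': temperature-aware workload placement in data centers," *USENIX Annual Technical Conference*, 2005.

[3] T. Stegink, T. Van Damme and C. De Persis, "Convergence of projected primal-dual dynamics with applications in data centers," *IFAC-PapersOnLine*, vol. 51, 2018.

[4] S. Rostami, D. G. Down and G. Karakostas, "Linearized data center workload and cooling management," arXiv:2304.04731, 2023.

[5] N. B. Abera and Y. Chen, "Coordinated cooling and compute management for AI datacenters," arXiv:2601.08113, 2026.

[6] L. S. P. Lawrence, J. W. Simpson-Porco and E. Mallada, "Linear-convex optimal steady-state control," arXiv:1810.12892, 2018.

[7] G. Bianchin, J. Cortés, J. I. Poveda and E. Dall'Anese, "Time-varying optimization of LTI systems via projected primal-dual gradient flows," *IEEE Trans. Control Netw. Syst.*, vol. 9, pp. 474–486, 2022.

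[8] G. Delimpaltadakis, P. Mestres, J. Cortés and W. P. M. H. Heemels, "Safe feedback optimization through control barrier functions," arXiv:2602.09928, 2026.

[9] F. Agner and A. Rantzer, "On PI-control in capacity-limited networks," arXiv:2411.14077, 2024.

[10] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[11] A. Nagurney and D. Zhang, *Projected Dynamical Systems and Variational Inequalities with Applications*. Kluwer, 1996.

[12] H. Logemann and S. Townley, "Low-gain control of uncertain regular linear systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[13] A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. M. Ziegler, *Oriented Matroids*, 2nd ed. Cambridge University Press, 1999.

[14] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems Control Lett.*, vol. 6, 1985.

[15] I. Tyukin, E. Steur, H. Nijmeijer and C. van Leeuwen, "Non-uniform small-gain theorems for systems with unstable invariant sets," *SIAM J. Control Optim.*, vol. 47, 2008.

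[16] S. C. Milne, "Peano curves and smoothness of functions," *Adv. Math.*, vol. 35, 1980.
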